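# Reversible Context-Free Grammars in Chomsky Normal Form: Thresholds at 15 and 255 Letters

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine when Sakakibara's reversible normal form for context-free grammars can be combined with Chomsky normal form. The answer depends on the size of the terminal alphabet Σ. Every context-free language over Σ has, up to finitely many strings, a reversible grammar in Chomsky normal form if and only if |Σ| ≤ 255. There is a constant n₀ such that every context-free language over Σ with no string shorter than n₀ is generated exactly by such a grammar if and only if |Σ| ≤ 15. These results tell when Sakakibara's algorithm can be taught all context-free languages by binary bracketings alone. They also show that finite partial quasigroups recognize all ε-free context-free languages over Σ if and only if |Σ| ≤ 255.

## 1 Introduction

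We consider the problem of putting reversible context-free grammars into Chomsky normal form. Sakakibara [11], extending Angluin's work on automata [1], showed that reversible grammars can be identified in the limit from positive examples of their unlabelled derivation trees. He also showed that they generate all context-free languages.

The second result depends on nodes which produce no letters. One of his constructions writes the index of each production into the tree by means of ε-productions. The other [11, Theorem 8] is ε-free and covers every context-free language whose strings have length at least two, but it writes the index as a chain of unit productions. In both cases the examples carry more than a grouping of the letters into phrases. A derivation tree in Chomsky normal form, once its labels are erased, is only a binary bracketing of the sentence. It is therefore natural to ask whether the normal form theorem holds for such grammars. To our knowledge this question has not been considered.

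In this paper we prove the following two statements.

1. Every context-free language over Σ has a reversible grammar in Chomsky normal form, up to finitely many strings, if and only if **|Σ| ≤ 255** (Theorem 14). Over 256 letters, an explicit linear language is a counterexample at every even length from 26 on.
2. The finitely many exceptions can be replaced by a minimum length independent of the language, as in Sakakibara's theorem, if and only if **|Σ| ≤ 15** (Theorem 15).

Both numbers come from the fact that a string of length n has about 4ⁿ bracketings. For some languages, reversibility forces a quarter of the letters to be recoverable from the other letters and the shape of the tree, which requires |Σ| < 4⁴. For a typical finite language, the shape over two thirds of a string has to encode the remaining third, which requires |Σ| < 4². Most of our work goes into showing that there is no further obstruction.

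The results also have an algebraic form. Finite groupoids recognize exactly the context-free languages [3], while finite quasigroups, whose tables are Latin squares, recognize only regular languages [5]. A reversible grammar in Chomsky normal form is a *partial* Latin square. We show that partial Latin squares regain all of the context-free languages exactly when the alphabet has at most 255 letters.

## 2 Basic Definitions

We write G = (N, Σ, P, S) for a context-free grammar, L(G) for its language and ε for the empty string. G is in *Chomsky normal form* if every production has the form A → BC or A → a, with B, C ∈ N and a ∈ Σ.

**Definition** ([11]) G is *invertible* if no two distinct productions have the same right-hand side. It is *reset-free* if A → αBβ and A → αCβ in P, with B, C ∈ N, imply B = C. It is *reversible* if it has both properties. A reversible grammar in Chomsky normal form is called a *reversible Chomsky grammar*.

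Thus each letter a has at most one production A → a, and a production A → BC is determined by any two of its three entries.

A *bracketing* is a letter or a pair (s t) of bracketings. We regard it as a binary tree. Its *yield* is the string at its leaves, |t| is the length of the yield of t, and its *shape* is the tree with the letters erased. A *context* c is a bracketing in which one leaf is a hole, and c[t] is the result of filling the hole with t.

The number of shapes with k + 1 leaves is the Catalan number $C_k$. We use the standard estimates

$$\frac{4^k}{(k+1)(2k+1)}\le C_k\le \frac{4^k}{(k+1)^{3/2}}. \tag{1}$$

Let G be in Chomsky normal form. A nonterminal A *derives* the bracketing a if A → a. It derives (s t) if A → BC for some B deriving s and C deriving t. We also let each nonterminal derive itself as a leaf, so that "S derives c[A]" is defined.

The following is the binary case of [11, Lemma 4].

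**Lemma 1** *Let G be a reversible Chomsky grammar.*

1. *A bracketing is derived by at most one nonterminal.*
2. *For a context c, there is at most one A such that S derives c[A].*
3. *If S derives c[t], c[t′] and c′[t], then S derives c′[t′].*

*Proof.* Part 1 follows from invertibility by induction on the bracketing. For part 2, go down the path from the root to the hole. At each step the label of the parent is known, and the label of the child off the path is known by part 1. Since G is reset-free, the label of the child on the path is determined. For part 3, parts 1 and 2 show that the three derivations use the same nonterminal at the hole. Q.E.D.

## 3 Conditions on the Alphabet

In this section we prove the two negative results.

### 3.1 An Alphabet of 256 Letters

**Definition** Let the alphabet be the field $\mathbb F_q$. The *inner product language* is

$$IP_q=\{u_n\cdots u_1v_1\cdots v_n \mid n\ge1,\ u_1v_1+\cdots+u_nv_n=0\}.$$

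It is generated from $X_0$ by the productions $X_{s+ab}\to a\,X_s\,b$ and $X_{ab}\to a\,b$ for $a,b,s\in\mathbb F_q$. This linear grammar is itself reversible, so the next theorem shows that reversible grammars cannot always be made binary.

**Theorem 2** *Let G be a reversible Chomsky grammar over $\mathbb F_q$, and suppose that all strings of length 2n in L(G) belong to $IP_q$. Then there are at most $2\,C_{2n-1}\,q^{3n/2}$ such strings.*

*Proof.* Fix a shape T with 2n leaves. Let W be the set of strings whose bracketing of shape T is derived by S. It is enough to show that $|W|\le 2q^{3n/2}$. Name the positions $a_n,\dots,a_1,b_1,\dots,b_n$ from left to right.

First we order the positions. Follow the path from the leaf $a_1$ to the root. List $a_1$ first, and at each step list the newly covered positions in order of increasing distance from $a_1$. Call the resulting order ≺. The positions under any node of the path form an initial segment of ≺. Moreover $a_1\prec a_2\prec\cdots$ and $b_1\prec b_2\prec\cdots$.

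Let $x_i$ be the earlier and $y_i$ the later of $a_i$ and $b_i$. Both $(x_i)$ and $(y_i)$ are increasing sequences. A step of the path adds positions on one side only, so it adds only a's or only b's. Hence for each i, some node $\nu_i$ of the path covers $x_i$ but not $y_i$.

Let w ∈ W. Call a position x *forward forced* in w if every member of W that agrees with w at all positions before x also agrees with w at x. Define *backward forced* in the same way, using the positions after x.

Next we show that, for every i, either $y_i$ is forward forced or $x_i$ is backward forced. Suppose not, and regard strings as vectors. Then W contains w + d and w + e, where

- d vanishes before $y_i$, and $d(y_i)\neq0$;
- e vanishes after $x_i$, and $e(x_i)\ne0$.

So d vanishes under $\nu_i$ and e vanishes outside $\nu_i$. By Lemma 1(3), w + d + e ∈ W. The quadratic form $\Phi(w)=\sum_j w(x_j)w(y_j)$ vanishes on W, and therefore

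$$0=\Phi(w+d+e)-\Phi(w+d)-\Phi(w+e)+\Phi(w)=\sum_j e(x_j)d(y_j)+\sum_j d(x_j)e(y_j).$$

A nonzero term of the first sum needs $x_j\preceq x_i$ and $y_j\succeq y_i$, that is, j = i. A nonzero term of the second sum needs $y_j\preceq x_i\prec y_i\preceq x_j$, which is impossible. Hence the right-hand side is $e(x_i)d(y_i)\neq0$, a contradiction.

Thus every w ∈ W has at least n/2 forward forced positions or at least n/2 backward forced positions. Assume W ≠ ∅. Fill the positions at random in the order ≺, choosing each letter uniformly among those for which the result can still be completed to a member of W. A string with at least n/2 forward forced positions is produced with probability at least $q^{-3n/2}$. So there are at most $q^{3n/2}$ such strings. The reverse order gives the same bound for the others. Q.E.D.

**Corollary 3** *For q = 256, a grammar as in Theorem 2 generates at most a fraction $128/(2n)^{3/2}$ of the strings of length 2n in $IP_{256}$. This fraction is less than 1 for n ≥ 13.*

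*Proof.* By (1), the bound of Theorem 2 is at most $256^{2n}/(2(2n)^{3/2})$. The language has at least $256^{2n-1}$ strings of length 2n. Q.E.D.

### 3.2 An Alphabet of 16 Letters

**Theorem 4** *Let |Σ| = 16. Of the $2^{16^n}$ subsets of $\Sigma^n$, only $2^{O(16^n/n)}$ are generated by reversible Chomsky grammars.*

*Proof.* Let n ≥ 5, and let G generate a nonempty subset of $\Sigma^n$. We may assume that G has no useless nonterminals. Then all strings derived from a nonterminal have the same length, which we call its length. By Lemma 1 and (1),

- at most $C_{i-1}16^i\le 64^i/i^{3/2}$ nonterminals have length i;
- at most $(k+1)C_k16^k\le 64^k/(k+1)^{1/2}$ nonterminals have length n − k.

The first bound counts bracketings with i letters, and the second counts contexts with k letters.

Give a production A → BC the *profile* (i, j, k), where i and j are the lengths of B and C, and k = n − i − j. Let h = max(i, j, k). The production is determined by the two nonterminals belonging to the other two entries of the profile. So at most $64^{n-h}$ productions have this profile. If h ≤ 2n/5, then all three entries are at least n/5, and the bound improves to $25\cdot64^{n-h}/n^2$.

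Put d = 3h − n ≥ 0. At most 3(d + 1) profiles have maximum h, and $64^{n-h}=16^n4^{-d}$. The number of productions is therefore at most

$$16+n^2\,64^{3n/5}+\frac{25\cdot16^n}{n^2}\sum_{d\ge0}3(d+1)4^{-d}=O(16^n/n^2).$$

There are no more nonterminals than productions, so a production can be written in O(n) bits. Hence G can be written in $O(16^n/n)$ bits. Q.E.D.

## 4 Reversible Schemes

For the positive results we introduce an intermediate kind of grammar, in which terminal strings carry numbers. The numbers will be written into the shapes of the strings. Put

$$K=2^{15},\qquad D=2^{2K-34},\qquad \operatorname{cap}(n)=D^{\lfloor n/K\rfloor}.$$

Then

$$2D\le C_{K-1}\qquad\text{and}\qquad D^4>255^K. \tag{2}$$

The first inequality follows from (1). The second follows from $D^4=256^K2^{-136}$ and $(255/256)^K\le e^{-128}<2^{-136}$.

**Definition** A bracketing is *thin* if the left child of every internal node has at most K leaves.

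Every subtree of a thin bracketing is thin.

**Lemma 5** *A string of length n ≥ 1 has at least $(2D)^{\lfloor n/K\rfloor}$ thin bracketings.*

*Proof.* Cut the string into blocks of length K, the last of which may be shorter. Choose any bracketings $b_1,\dots,b_s$ of the blocks and form $(b_1\,(b_2\cdots b_s))$. The count follows from (2). Q.E.D.

**Definition** An *atom* is a pair (x, d) with $x\in\Sigma^+$ and 0 ≤ d < cap(|x|). It is *long* if |x| ≥ K.

By Lemma 5, we can assign two thin bracketings of x to each long atom (x, d), and one to each other atom, without using any bracketing twice. We fix such an assignment and call these bracketings the *realizations* of the atom.

**Definition** A *scheme* H has a finite set Q of *states*, a start state $S_H$, and finitely many *rules* of four forms:

$$X\to aY\ \text{(left)},\qquad X\to Ya\ \text{(right)},\qquad X\to YZ\ \text{(fork)},\qquad X\to x\ \text{(leaf)}.$$

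Here X, Y, Z ∈ Q, a is an atom and $x\in\Sigma^+$. The scheme is *reversible* if the following conditions hold.

- **(S1)** All rules with the same left-hand side have the same form.
- **(S2)** For left rules X → aY and X′ → aY′ with the same atom, X = X′ if and only if Y = Y′. The same holds for right rules.
- **(S3)** There is an integer λ > K such that $\operatorname{cap}(\lambda)\ge|Q|(|Q|^3+1)^2$ and |x| > 2λ for every leaf rule X → x.

The language L(H) is obtained by reading each atom (x, d) as x. The *weight* of a derivation is the number of its steps which use a leaf rule or a long atom.

Fork rules may be arbitrary, and the two states of a left or right rule need not determine its atom. The next construction repairs the first defect with tags and the second with a checksum.

**Proposition 6** *For every reversible scheme H there are a reversible Chomsky grammar Γ(H) and an integer h such that L(Γ(H)) ⊆ L(H), and L(Γ(H)) contains every string that has a derivation of weight at least h in H.*

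*Proof.* A *tag* is a fork rule or the symbol ⊥. By (S3), we can give the triples (p, X, p′), for tags p, p′ and states X, distinct numbers κ(p, X, p′) < cap(λ). For each leaf rule X → x write x = x′x″ with |x′| = λ. For tags p and p′, the two *leaf atoms* of the rule are (x′, κ(p, X, p′)) and (x″, 0). Both are long.

Let R be the finite set of realizations of the leaf atoms and of the atoms occurring in rules. Put h = |R| + 1. Choose an injection $\gamma:R\to\mathbb Z_h$ under which the second realization of each long atom has value one more than the first.

The nonterminals of Γ(H) are of two kinds: ⟨t⟩ for each subtree t of a member of R, and [p, X, p′; g] for tags p, p′, a state X and $g\in\mathbb Z_h$. The start symbol is $[\bot,S_H,\bot;0]$. The productions are as follows, for all p, p′, g, g′.

- **(P0)** ⟨b⟩ → b for a letter b, and ⟨(s t)⟩ → ⟨s⟩⟨t⟩.
- **(P1)** [p, X, p′; g + γ(t)] → ⟨t⟩ [p, Y, p′; g], for a left rule X → aY and a realization t of a.
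- **(P2)** [p, X, p′; g + γ(t)] → [p, Y, p′; g] ⟨t⟩, for a right rule X → Ya and a realization t of a.
- **(P3)** [p, X, p′; g + g′] → [p, Y, f; g] [f, Z, p′; g′], for a fork rule f = (X → YZ).
- **(P4)** [p, X, p′; γ(s) + γ(t)] → ⟨s⟩⟨t⟩, where s and t realize the first and second leaf atoms of a leaf rule X → x for the tags p, p′.

First we show that Γ(H) is invertible. The kinds of the right-hand symbols distinguish all the families except (P0) and (P4). These two are distinguished by |s|, which is at most K in (P0) and equals λ in (P4). Within each family the right-hand side determines the left-hand side. This is clear for (P0). In (P1) and (P2), t determines a, and (S2) gives X. In (P3), the tag f gives X. In (P4), s determines κ(p, X, p′).

Next we show that Γ(H) is reset-free. Each ⟨t⟩ has only one production. By (S1), all productions of any other nonterminal lie in one family. Suppose that the left-hand side and one child are given.

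- In (P1) and (P2), the child ⟨t⟩ gives g, and it gives Y by (S2). The other child gives γ(t), and hence t.
- In (P3), either child gives f and one of g, g′, and hence the other child.
- In (P4), either of s and t gives the value of γ at the other.

Lastly we compare the languages. Erasing tags and checksums turns a derivation of Γ(H) into one of H. Conversely, take a derivation of H of weight at least h. Assign tags from the root downward, starting with (⊥, ⊥). This fixes the leaf atoms. Use the first realization at every occurrence of an atom, and compute checksums upward. We obtain a derivation from $[\bot,S_H,\bot;g]$ for some g. Changing one occurrence of a long atom to its second realization increases g by 1. There are at least h such occurrences, so we can reach g = 0. Q.E.D.

**Remark 1** *Γ(H) remains reversible if we add ⟨t⟩ and the productions (P0) for finitely many more thin bracketings and their subtrees. In (P4) we always have |s| < |t|.*

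## 5 Constructions

Throughout this section |Σ| ≤ 255, and G is a grammar in Chomsky normal form with m nonterminals. We first describe a reversible scheme H(G), then prove its correctness, and then deal with the strings that it misses.

The main difficulty is a derivation $A\Rightarrow^*uBv$ in which u and v must be checked against each other. Suppose |u| ≥ |v|, and cut v into halves α and β. We attach α, u and β to B in this order, and make the check when u is attached. At that moment the state must remember α and must already know β. We write β in advance into the shapes of the strings attached just below B. It has at most about a quarter of the letters of uv, so by (2) there is room for it.

### 5.1 The Scheme H(G)

Let ℓ be the least positive multiple of K such that

$$M:=D^{\ell/K-3}\ \ge\ 2+2m^3(\ell+1)^7\,255^{\ell/4}. \tag{3}$$

By (2), ℓ exists and is O(log(m + 1)). Note that ℓ > 3K.

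We set aside the last ℓ letters of each sentence for use at the root.

**Lemma 7** *For each $z\in\Sigma^\ell$, the language $\{x\in\Sigma^+\mid xz\in L(G)\}$ has a grammar $G_z=(N_z,\Sigma,P_z,S_z)$ in Chomsky normal form with $|N_z|\le m(\ell+1)$.*

*Proof.* Take nonterminals $A^j$ for A ∈ N and 0 ≤ j ≤ ℓ. For A → a, take $A^0\to a$. For A → BC, take $A^j\to B^0C^j$ for all j, and take $A^j\to B^i$ whenever i < j and $C\Rightarrow^*z_{i+1}\cdots z_j$. By induction on derivations, $A^j$ generates exactly the nonempty x with $A\Rightarrow^*xz_1\cdots z_j$. Put $S_z=S^\ell$ and eliminate the unit productions, which adds no nonterminal. Q.E.D.

The scheme consists of a start state $S_H$ and one component for each $z\in\Sigma^\ell$. Different components have disjoint sets of states. We describe the component of z, and ⇒* now refers to $G_z$.

**States.** A *type* is an element of $N_z^3\times\{0,\dots,\ell\}^4$. A *key* is a string of length at most ℓ/4. By (3), there is an injection

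$$e:\{(\tau,\alpha)\mid \tau\text{ a type},\ \alpha\text{ a key}\}\to\mathbb Z_M-\{0,1\}.$$

There are three kinds of states.

- A *junction* is a triple (A, i, o) with $A\in N_z$ and $i,o\in\mathbb Z_M$.
- An *intermediate state* is a tuple (τ, j, α, β, r) with a type τ, j ∈ {1, 2}, keys α and β, and $r\in\mathbb Z_M$.
- A *padded junction* is a pair (u, J) or (J, u), where J is a junction with last entry 0 and 1 ≤ |u| < ℓ. We let (ε, J) and (J, ε) denote J.

In a junction, i records the step below it and o announces the step above it.

The set Q of all states is now fixed. Let λ be the least integer greater than K with $\operatorname{cap}(\lambda)\ge|Q|(|Q|^3+1)^2$.

**Definition** A *segment* is a tuple (A, A′, B, u, v, y, y′) of three nonterminals and four terminal strings such that

$$A\Rightarrow^*uA'v,\qquad A'\Rightarrow^*yBy',\qquad |uv|<\ell\le|uyy'v|,\qquad |yy'|\le2\lambda,$$

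and exactly one of y and y′ is empty. Its *type* is

$$(A,\ A',\ B,\ |u|,\ |v|,\ \min(|y|,\ell),\ \min(|y'|,\ell)).$$

Its *inner key* α, its *outer key* β and its *pieces* are defined as follows.

- If |u| ≥ |v|, write v = αβ with |α| = ⌊|v|/2⌋. Form the list y′α (right), uy (left), β (right).
- If |u| < |v|, write u = βα with |α| = ⌊|u|/2⌋. Form the list αy (left), y′v (right), β (left).

The pieces $x_1,\dots,x_k$, where 1 ≤ k ≤ 3, are the nonempty strings of the list, in order.

Attaching the pieces to B in order, on the indicated sides, gives uyBy′v. Since min(|u|, |v|) < ℓ/2 and 4 divides ℓ, both α and β are keys. Put $n_j=\min(|x_j|,\ell)$ and $\omega_j=\prod_{i<j}\operatorname{cap}(n_i)$.

**Lemma 8**

1. *The type determines k, the sides of the pieces, and all $n_j$ and $\omega_j$. The type and $x_1$ determine α. The type and $x_k$ determine β.*
2. *Every element of $\mathbb Z_M$ has the form $\sum_j d_j\omega_j$ with $0\le d_j<\operatorname{cap}(n_j)$. Some piece has length at least K.*
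3. *Take k segments with the same type and the same keys, and let $x_j$ be the j-th piece of the j-th segment. Then A derives the sentential form obtained by attaching $x_1,\dots,x_k$ to B.*

*Proof.* The first sentence of part 1 follows from the definition. The type also gives |α| and |β|. If α is nonempty, it is the prefix or suffix of $x_1$ of that length, according to the side. If β is nonempty, it is $x_k$.

For part 2, we have $\sum_j n_j\ge\ell$. So $\prod_j\operatorname{cap}(n_j)\ge D^{\ell/K-3}=M$, and the mixed radix sums $\sum_j d_j\omega_j$ include 0, …, M − 1. The longest piece has length at least ℓ/3 > K.

For part 3, assume |u| ≥ |v|, the other case being symmetric. The type tells which of y and y′ is empty. If y′ = ε, the pieces other than uy are keys, so all the $x_j$ are pieces of the segment which supplied uy. If y = ε, the segment which supplied y′α gives $A'\Rightarrow^*By'$. The segment which supplied u, or any of the segments if u is empty, gives $A\Rightarrow^*uA'\alpha\beta$. Q.E.D.

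**Rules.** The component of z has the following rules.

**(R1)** Take a segment, with type τ, keys α and β, and pieces $x_1,\dots,x_k$. Take any $r_0\in\mathbb Z_M$ and any digits $0\le d_j<\operatorname{cap}(n_j)$. Put $r_j=r_{j-1}+d_j\omega_j$ and

$$X_0=(B,\ r_0,\ e(\tau,\beta)),\qquad X_j=(\tau,j,\alpha,\beta,r_j)\ \ (0<j<k),\qquad X_k=(A,\ e(\tau,\alpha),\ r_k).$$

For 1 ≤ j ≤ k, include $X_j\to(x_j,d_j)\,X_{j-1}$ or $X_j\to X_{j-1}\,(x_j,d_j)$, according to the side of $x_j$.

**(R2)** Include (u, J) → (u, 0) J and (J, u) → J (u, 0) for all padded junctions. Here (u, 0) is an atom.

**(R3)** Whenever $A\Rightarrow^*uBCv$ with u, v ∈ Σ* and |uv| < ℓ, include the fork rules

$$(A,1,o)\to(u,(B,i,0))\ \ ((C,i',0),v)\qquad(i,i',o\in\mathbb Z_M).$$

**(R4)** Whenever $A\Rightarrow^*x\in\Sigma^+$ with 2λ < |x| ≤ 4λ + ℓ, include the leaf rules (A, 0, o) → x for all $o\in\mathbb Z_M$.

**(R5)** Include the right rules $S_H\to(S_z,i,0)\ (z,i)$ for 0 ≤ i < M. Here (z, i) is an atom because M ≤ cap(ℓ).

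### 5.2 Correctness of H(G)

**Lemma 9** *H(G) is a reversible scheme.*

*Proof.* Condition (S3) holds by the choice of λ.

For (S1), a junction (A, i, o) has only leaf rules if i = 0, and only fork rules if i = 1. Otherwise it has only rules (R1) with j = k, and their side is given by the type encoded in i. The side for an intermediate state is given by τ and j. A padded junction has one rule, and $S_H$ has only right rules.

For (S2), consider a left or right rule with left-hand side X, atom (x, d) and right-hand state Y.

Suppose first that Y, the atom and the side are given. If Y is a junction with last entry 0, the rule is of the form (R2) when |x| < ℓ and of the form (R5) when |x| = ℓ. In both cases X is determined. Otherwise the rule is of the form (R1), and $Y=X_{j-1}$ gives τ, j, β and $r_{j-1}$. If j > 1 it also gives α. If j = 1, then α is determined by τ and x, by Lemma 8(1). Since $r_j=r_{j-1}+d\omega_j$, the state X is determined.

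Suppose next that X, the atom and the side are given. If X is a padded junction or $S_H$, then Y can be read off. Otherwise $X=X_j$ gives τ, j, α and $r_j$. If j < k it also gives β. If j = k, then β is determined by τ and x. Since $r_{j-1}=r_j-d\omega_j$, the state Y is determined. Q.E.D.

**Lemma 10** *L(H(G)) ⊆ L(G).*

*Proof.* We show by induction on derivations that, in the component of z, every string generated from a junction (A, i, o) is derived from A in $G_z$. If the first rule is of the form (R4), this holds by definition. If it is of the form (R3), it follows from (R2) and the induction hypothesis.

Otherwise the derivation begins with k rules (R1), with indices k, k − 1, …, 1, and reaches a junction with first entry B. These rules may come from different segments. However, consecutive rules share an intermediate state, so all these segments have the same type and the same keys. Lemma 8(3) and the induction hypothesis give the claim.

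The lemma now follows from (R5) and Lemma 7. Q.E.D.

**Lemma 11** *Every w ∈ L(G) with |w| > 2λ + ℓ has a derivation in H(G) of weight at least (|w| − ℓ)/(4λ + 2ℓ).*

*Proof.* Write w = xz with |z| = ℓ, and fix a derivation tree of x in $G_z$. Call a node *heavy* if its yield is longer than 2λ. The root is heavy. We prove the following claim by induction on the length of the yield.

*For every heavy node with label A and every $o\in\mathbb Z_M$, there is an i such that (A, i, o) generates the yield of the node.*

Start at the node. As long as the current node has exactly one heavy child and fewer than ℓ letters have been left behind, move to that child. Each move leaves at most 2λ letters behind, all on one side. When we stop, there are three cases.

1. At least ℓ letters have been left behind. Then the moves form a segment, in which y and y′ come from the last move and B labels the current node. Let τ, α, β be its type and keys. By the induction hypothesis, $(B,r_0,e(\tau,\beta))$ generates the yield of the current node for some $r_0$. By Lemma 8(2), we can choose the digits so that $r_k=o$. Use (R1).
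2. Fewer than ℓ letters have been left behind, and the current node has two heavy children. Apply the induction hypothesis to both children with last entry 0. Use (R2) and (R3).
3. Fewer than ℓ letters have been left behind, and the current node has no heavy child. Then the whole yield has length at most 4λ + ℓ. Use (R4).

This proves the claim. Applying it to the root with o = 0 and using (R5), we obtain a derivation of w.

Suppose that case 1 occurs s times and case 3 occurs f times. Then case 2 occurs f − 1 times, and

$$|x|\le s(\ell+2\lambda)+f(4\lambda+\ell)+(f-1)\ell\le(s+f)(4\lambda+2\ell).$$

By Lemma 8(2), the weight is at least s + f. Q.E.D.

### 5.3 The Grammar and Its Size

**Theorem 12** *Let |Σ| ≤ 255, and let G be in Chomsky normal form with m nonterminals. Then G′ = Γ(H(G)) is a reversible Chomsky grammar with L(G′) ⊆ L(G). The size of G′ and the lengths of the strings in L(G) − L(G′) are bounded by a polynomial in m.*

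*Proof.* By Proposition 6 and Lemmas 9, 10 and 11, G′ is a reversible Chomsky grammar, L(G′) ⊆ L(G), and L(G′) contains every string of L(G) of length at least ℓ + h(4λ + 2ℓ).

We have $|Q|=2^{O(\ell)}$, and hence λ = O(ℓ). All strings in the rules therefore have length O(ℓ). Thus the number of rules, the number h and the size of G′ are all $2^{O(\ell)}$. Since ℓ = O(log(m + 1)), these bounds are polynomial in m. Q.E.D.

**Remark 2** *Every regular language, over any alphabet, has a reversible Chomsky grammar up to finitely many strings.* In this case $G_z$ can be chosen so that every left child yields a single letter. Only segments with v = ε are then needed, and their keys are empty. This removes the factor $255^{\ell/4}$ from (3), which is the only place where the bound on the alphabet is used in the construction.

### 5.4 Adding Finitely Many Strings

Over at most 15 letters, we can restore the missing strings once their length exceeds an absolute constant.

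**Proposition 13** *Let |Σ| ≤ 15, let G′ be as in Theorem 12, and let F be a finite set of strings of length at least $2^{24}$. Then L(G′) ∪ F is generated by a reversible Chomsky grammar.*

*Proof.* For w ∈ F put s = ⌊|w|/(3K)⌋, so that s ≥ 170. Write $w=w_0w_1w_2$ with $|w_1|=|w_2|=sK$. Then $sK\le|w_0|<(s+3)K$. Cut $w_0$ into blocks of length K, the last of which may be shorter.

A *triple for w* is $(\mathbf b,t_1,t_2)$, where $\mathbf b=(b_1,\dots,b_r)$ is a sequence of bracketings of these blocks, and $t_1,t_2$ are thin bracketings of $w_1,w_2$. By (2) and Lemma 5, there are at least $D^s$ choices for each coordinate.

First we choose a triple for each w ∈ F so that no two chosen triples agree in two coordinates. Treat the strings one at a time, and pick the three coordinates for w independently and uniformly. The triple of an earlier string w′ can agree with it in two coordinates only if w′ and w share two of their three factors. Then w′ has the same value of s, and its remaining factor is shorter than (s + 3)K. So there are at most $3\cdot15^{(s+3)K}$ such strings w′. Each causes a conflict with probability at most $D^{-2s}$.

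Since $(17/15)^6>2$, we have $(17/15)^{s/2}>2^{14}>3\cdot15^3$. By (2),

$$D^{2s}>255^{sK/2}=15^{sK}(17/15)^{sK/2}>3\cdot15^{(s+3)K}.$$

Hence some triple for w causes no conflict.

Next we extend G′. Add ⟨t⟩ and the productions (P0) for all subtrees of the chosen bracketings, as in Remark 1. Add a nonterminal $U(b_1,\dots,b_j)$ for each nonempty prefix of a chosen sequence **b**, and let U() denote the start symbol of G′. For each chosen triple, add the following productions.

- **(P5)** $U(b_1,\dots,b_{j-1})\to\langle b_j\rangle\,U(b_1,\dots,b_j)$ for 1 ≤ j ≤ r.
- **(P6)** $U(b_1,\dots,b_r)\to\langle t_1\rangle\langle t_2\rangle$.

The start symbol occurs on no right-hand side, so the new grammar generates L(G′) ∪ F.

The new grammar is invertible. A production (P5) is determined by its right child, which is a new nonterminal. The right-hand side of a production (P6) differs from those of (P0) because $|t_1|>K$. It differs from those of (P4) because $|t_1|=|t_2|$, and from those of the other productions (P6) by the choice of triples.

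Lastly we show that it is reset-free. Only the left-hand sides U(…) have to be considered. The old productions of U() are of the form (P2), and its new ones are of the form (P5). These two forms differ in the kind of each child. Two productions (P5) with the same left-hand side and one equal child are equal. A production (P5) and a production (P6) differ in the left child because $|b_j|\le K<|t_1|$, and they differ in the kind of the right child. Two productions (P6) with the same left-hand side and one equal child are equal by the choice of triples. Q.E.D.

## 6 Normal Form Theorems and Learning

**Definition** A *partial quasigroup* is a set with a partial binary operation such that each of ab = ab′ and ba = b′a implies b = b′, whenever the products are defined. It *recognizes* $L\subseteq\Sigma^+$ if there are an assignment of elements to the letters and a set E of elements such that w ∈ L if and only if some bracketing of w evaluates to a member of E.

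Reading A → BC as B·C = A, recognition by a finite partial quasigroup is the same as generation by a reversible Chomsky grammar with a set E of start symbols.

**Theorem 14** *The following are equivalent for an alphabet Σ.*

1. *|Σ| ≤ 255.*
2. *Every context-free language over Σ differs in only finitely many strings from the language of a reversible Chomsky grammar.*
3. *Every context-free language $L\subseteq\Sigma^+$ is recognized by a finite partial quasigroup.*

*Proof.* Let |Σ| ≤ 255. Theorem 12 gives statement 2. For statement 3, choose a thin bracketing $t_w$ of each of the finitely many w ∈ L − L(G′). By Remark 1, we may add to G′ the nonterminals for all subtrees of these bracketings and for all letters. Let E consist of the start symbol and the nonterminals $\langle t_w\rangle$.

Let |Σ| ≥ 256, and identify 256 of the letters with $\mathbb F_{256}$. Productions for the other letters may be deleted without affecting the strings over $\mathbb F_{256}$. By Corollary 3, statement 2 fails for $IP_{256}$. If a finite partial quasigroup recognized this language, Corollary 3 applied to each member of E would give $128|E|\ge(2n)^{3/2}$ for all n. So statement 3 fails too. Q.E.D.

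**Theorem 15** *If |Σ| ≤ 15, every context-free language over Σ whose strings have length at least $2^{24}$ is generated by a reversible Chomsky grammar. If |Σ| ≥ 16, this is false with any constant in place of $2^{24}$, even for finite languages.*

*Proof.* For the first statement, apply Theorem 12, and then Proposition 13 with F = L − L(G′). For the second, apply Theorem 4 to 16 of the letters with n large. Q.E.D.

We now turn to learning. The unlabelled derivation trees of a grammar in Chomsky normal form are its bracketings, with one unary node above each letter. We identify the two. Sakakibara's algorithm RC gives a nonterminal to each subtree in its sample and then merges nonterminals. On bracketings, its output is therefore in Chomsky normal form.

**Proposition 16** ([11, Section 6]) *Given a finite nonempty set of unlabelled derivation trees, RC outputs in polynomial time a reversible grammar which derives all of them. Given an enumeration of the unlabelled derivation trees of a reversible grammar, its outputs converge to a grammar with exactly those trees.*

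**Theorem 17**

1. *Let L be an infinite context-free language over at most 255 letters. There is a set of bracketings which RC identifies in the limit and whose yields are all but finitely many of the strings of L. Under the hypotheses of the first statement of Theorem 15, no string need be omitted.*
2. *Let n ≥ 13, and let a finite set of bracketings over $\mathbb F_{256}$ contain one for each string of length 2n in $IP_{256}$. However they are chosen, the output of RC generates a string of length 2n outside $IP_{256}$.*

*Proof.* Part 1 follows from Theorems 12 and 15 and Proposition 16. Part 2 follows from Proposition 16 and Corollary 3. Q.E.D.

## 7 Examples

### 7.1 A Finite Language

The language {aa, aaa} has an ε-free reversible grammar by [11, Theorem 8], but it has no reversible Chomsky grammar. Such a grammar would have a unique nonterminal T with T → a, and it would contain S → TT. Both bracketings of aaa contain (a a), which only S derives. So S → ST or S → TS would be a production, and aaaa would be generated. Thus Theorem 15 needs a stronger length hypothesis than Sakakibara's theorem, even over one letter.

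### 7.2 The Inner Product Language

The usual way to split the production $X_{s+ab}\to aX_sb$ is

$$X_{s+ab}\to a\,Y_{s,b},\qquad Y_{s,b}\to X_s\,b.$$

This is not reset-free, because s + ab and a do not determine s and b.

For q = 251, Theorem 12 gives a different grammar. Away from the two ends of a derivation, each segment adds about ℓ/2 letters on each side. Its outer key has about ℓ/4 letters, and they are determined by the subtree below the segment. These letters are forward forced, as in the proof of Theorem 2. For q = 256, the next size of a field, the outer key takes about $4^\ell$ values, while ℓ letters have only $O(4^\ell/\ell^{3/2})$ shapes. Corollary 3 shows that no other construction avoids this shortage.

## 8 Concluding Remarks

We have determined the alphabets over which the reversible normal form and Chomsky normal form can be imposed together. Up to 15 letters, a fixed minimum length is sufficient. From 16 to 255 letters, finitely many exceptions are sufficient, but their lengths cannot be bounded independently of the language. From 256 letters on, a grammar which generates no wrong string may be forced to miss almost all long sentences.

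The two thresholds are exact. The constant $2^{24}$ and the very large degree of the polynomial in Theorem 12 have not been optimized, and we do not propose the construction as a practical method. Our bracketings are chosen by the teacher and need not be the intended phrase structure. The negative results concern reversible hypotheses, and do not exclude learners which use other classes. We leave open the least constant in Theorem 15, and whether it is decidable that a given context-free language has a reversible Chomsky grammar.

We close with related work. The closest results are Sakakibara's normal form theorems [11], which build on the invertible grammars of Gray and Harrison [8]. They hold over every alphabet, but they use ε-productions or unit productions. On the algebraic side, Caussinus and Lemieux [5] proved that finite quasigroups recognize only regular languages, and Beaudry, Lemieux and Thérien [2] identified the languages of finite loops as the open regular languages. Lemieux's thesis [10] treats further classes of groupoids, including weakly cancellative ones. We know of no earlier result showing that partial quasigroups recognize all context-free languages over some alphabet of two or more letters, or that the answer depends on the alphabet.

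Several of our tools have precedents. Crespi Reghizzi and San Pietro [7] spread the states of an automaton over long blocks, with a bounded annotation per letter. They enlarge the alphabet to hold the annotation, whereas we have only the shape of the tree. The need to carry or cancel information that is no longer wanted is familiar from reversible computation [4], and the tags in (P3) multiply as in a Brandt groupoid. The inner product is a standard example of a function with small rectangles [6, 9]. Theorem 2 uses this property simultaneously at all the cuts along a path of the tree, and this is what makes its bound meet the construction.
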